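\documentclass[conference,a4paper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newcommand{\D}{\mathrm{d}}
\newcommand{\Lie}{\mathrm{L}}
\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\pad}[1]{\partial_{#1}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\begin{document}

\title{On the Minimal Number of Prolongations for Triangular Forms of $x$-Flat Two-Input Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many prolongations are needed to bring an $x$-flat control-affine system with two inputs into the general triangular form, locally around generic points. It was known that $d$ prolongations of each input suffice, where $d$ is the differential difference of the flat output. First, we compute the exact number for a given $x$-flat output by a rank test and show that it is at most $\floor{(d-1)/2}$ for $d\geq1$. After a static feedback, only one input has to be prolonged. Next, we derive a Lie bracket obstruction that involves no flat output. It shows that the bound is optimal for every $d\geq1$, even if the flat output may be changed and any regular dynamic feedback may be used. For $n\geq3$ states, the worst case is thus exactly $\floor{(n-3)/2}$. Finally, for $(x,u)$-flat outputs of general nonlinear two-input systems with $d\geq2$, we show that the optimal bound is $\floor{d/2}$.
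\end{abstract}

\section{Introduction}\label{sec:intro}

The notion of differential flatness is due to Fliess, L\'evine, Martin, and Rouchon \cite{FLMR95,FLMR99} and underlies many methods for trajectory planning and tracking. Roughly, a system
\begin{equation}\label{eq:sys}
\dot x=f(x,u)
\end{equation}
is flat if its state and input can be recovered, without integration, from a tuple of differentially independent functions of $x$, $u$ and time derivatives of $u$. Such a tuple is a \emph{flat output}. It is called $x$-flat if it depends on $x$ only, and $(x,u)$-flat if it depends on $x$ and $u$ only.

Flat outputs are hard to find. Verifiable criteria exist for special classes, such as driftless two-input systems \cite{MR94} and certain systems that are linearizable by a dynamic feedback of dimension one or two \cite{NR17,GKS23a}. Further criteria come from triangular forms whose top variables are a flat output, see \cite{Bou11,SPR15,GKS22}.

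We study the \emph{general triangular form} (GTF), proposed by Gst\"ottner, Kolar, and Sch\"oberl \cite{GKS24} for $x$-flat systems
\begin{equation}\label{eq:aff}
\dot x=f_0(x)+g_1(x)u^1+g_2(x)u^2
\end{equation}
with $n$ states. They characterized the $x$-flat outputs that can serve as its top variables, and observed that a five-dimensional normal form of Nicolau, Gst\"ottner, and Respondek \cite{NGR22} violates their condition. Hartl, Gst\"ottner, and Sch\"oberl \cite[Thm.~2]{HGS25} then proved that the GTF is always reached after $d$ prolongations of each input, where $d\leq n-2$ is the differential difference of the flat output. This adds $2d$ states. For $x$-flat two-input systems \eqref{eq:sys}, their bound is $d+1$. The existence of such a prolongation is extended to $(x,u)$-flat two-input systems in \cite[Ch.~7]{Har26}. A three-input analogue, again with $d$ prolongations and under an additional linearizability assumption, is given in \cite[Prop.~8]{HGS26}.

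These results give a sufficient number of prolongations. For two inputs, and locally around generic points, we determine the necessary number:
\begin{enumerate}
\item For a given $x$-flat output of \eqref{eq:aff}, a rank test yields the minimal number $\rho$ of prolongations. After a static feedback, $\rho$ integrators in a single input suffice, and no regular dynamic feedback of smaller dimension does.
\item We prove $\rho\leq\floor{(d-1)/2}$ for $d\geq1$. Thus fewer than $d/2$ states are added instead of $2d$. For $(x,u)$-flat outputs of \eqref{eq:sys} with $d\geq2$, we obtain the bound $\floor{d/2}$.
\item We show that both bounds are attained for every such $d$, by systems for which neither another flat output nor another regular dynamic feedback does better.
\end{enumerate}

Sections \ref{sec:not} and \ref{sec:flat} fix the notation and collect the facts on flatness that we need. Section \ref{sec:tri} states the exact number and the upper bounds, and Section \ref{sec:low} treats their optimality. Examples follow in Section \ref{sec:exa}. The theorems are proved in the appendices.

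\section{Notation and Terminology}\label{sec:not}

All systems have two inputs and satisfy $\mathrm{rank}(\partial_uf)=2$. We use the summation convention. The $\alpha$-th time derivative of a function or one-form $h$ is $h_{[\alpha]}$, and $h_{[0,\alpha]}$ is the list $h,\ldots,h_{[\alpha]}$, which is empty for $\alpha<0$. Multi-indices act componentwise, e.g., $h_{[0,K-1]}=(h^1_{[0,k_1-1]},h^2_{[0,k_2-1]})$ for $K=(k_1,k_2)$.

All functions are smooth and depend on finitely many of the coordinates $x,u,u_{[1]},\ldots$, so that this list can be truncated at a sufficiently high derivative, as in \cite{KSS16}. Time differentiation is the Lie derivative along
\begin{equation*}
f_u=f^k(x,u)\pad{x^k}+\textstyle\sum_{\alpha\geq0}u^j_{[\alpha+1]}\pad{u^j_{[\alpha]}}.
\end{equation*}
Spans are taken over functions of all these coordinates. Partial derivatives of one-forms and vector fields act on their coefficients, and $\D_xh=\pad{x^k}h\,\D x^k$. All statements are local and refer to generic points. In particular, all ranks that occur are locally constant.

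Two systems are \emph{static feedback equivalent} (SFE) if they are related by an invertible transformation $z=\Phi_x(x)$, $v=\Phi_u(x,u)$. The \emph{$(p_1,p_2)$-prolongation} of \eqref{eq:sys} has the state $(x,u^1_{[0,p_1-1]},u^2_{[0,p_2-1]})$ and the input $(u^1_{[p_1]},u^2_{[p_2]})$. More generally, a dynamic feedback
\begin{equation}\label{eq:dyn}
\dot\zeta=\kappa(x,\zeta,\tilde u),\quad u=\sigma(x,\zeta,\tilde u),\quad \dim\tilde u=2,
\end{equation}
yields a closed loop with the state $\tilde x=(x,\zeta)$. The \emph{dimension} of the feedback is $\dim\zeta$. We call the feedback \emph{regular} if $\D x,\D u,\D u_{[1]},\ldots$ remain linearly independent in the closed loop. It need not be endogenous. An invertible input transformation followed by a prolongation is a regular dynamic feedback.

Let $g_j=\pad{u^j}f^k\,\pad{x^k}$, in agreement with \eqref{eq:aff}, and set
\begin{equation*}
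g_{j,\alpha}=\mathrm{ad}_{f_u}^{\alpha}g_j,\quad
G_m=\Span{g_{1,\alpha},g_{2,\alpha}:0\leq\alpha<m}.
\end{equation*}
For a vector field $X=X^k\pad{x^k}$ and a one-form $\omega$, we have
\begin{gather}
[f_u,X]=(\dot X^k-X^l\pad{x^l}f^k)\pad{x^k},\label{eq:bracket}\\
\pair{\omega}{X}_{[1]}=\pair{\dot\omega}{X}+\pair{\omega}{[f_u,X]}.\label{eq:leibniz}
\end{gather}
Hence the $g_{j,\alpha}$ have $\pad{x}$-components only. The duality in part c) of the next lemma is standard, cf.\ \cite{AMP95}.
\smallskip
\begin{lem}\label{lem:g}
The following statements hold.
\begin{enumerate}[label=\alph*)]
\item The field $g_{j,\alpha}$ depends only on $x,u_{[0,\alpha]}$, and $\pad{u^i_{[\alpha]}}g_{j,\alpha}=\pad{u^i}g_j$.
\item For a system \eqref{eq:aff}, it depends only on $x,u_{[0,\alpha-1]}$, and $\pad{u^i_{[\alpha-1]}}g_{j,\alpha}=[g_i,g_j]$ if $\alpha\geq1$.
\item If $\omega\in\Span{\D x}$ annihilates $G_m$, then
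\begin{equation*}
\omega_{[m+1]}\equiv(-1)^m\pair{\omega}{g_{j,m}}\,\D u^j \mod \Span{\D x}.
\end{equation*}
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Parts a) and b) follow from \eqref{eq:bracket} by induction, starting in b) from $g_{j,1}=[f_0,g_j]+u^i[g_i,g_j]$. Part c) is clear for $m=0$. For $m\geq1$, this case gives $\dot\omega\in\Span{\D x}$. By \eqref{eq:leibniz}, $\dot\omega$ annihilates $G_{m-1}$ and $\pair{\dot\omega}{g_{j,m-1}}=-\pair{\omega}{g_{j,m}}$. Now apply the induction hypothesis to $\dot\omega$.
\end{IEEEproof}

\section{Differential Flatness}\label{sec:flat}

\begin{defn}
A pair $\varphi=(\varphi^1,\varphi^2)$ of functions of $x,u,u_{[1]},\ldots$ is a flat output of \eqref{eq:sys} if locally
\begin{equation*}
x=F_x(\varphi_{[0,R-1]}),\quad u=F_u(\varphi_{[0,R]})
\end{equation*}
for smooth maps $F_x,F_u$. With $R=(r_1,r_2)$ minimal, $d=r_1+r_2-n$ is the \emph{differential difference} of $\varphi$.
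\end{defn}
\smallskip

The differentials $\D\varphi^j_{[\alpha]}$ of a flat output are linearly independent \cite{KSS16}. Every one-form is therefore a unique finite combination of them. We define its \emph{order} $\ord\omega$ as the largest $\alpha$ for which $\D\varphi^2_{[\alpha]}$ occurs, and set $\ord\omega=-\infty$ if there is no such $\alpha$. For functions, $\ord h=\ord\D h$. Two rules are immediate:
\begin{enumerate}[label=(O\arabic*),leftmargin=*]
\item $\ord\dot\omega=\ord\omega+1$.
\item The order of a sum is at most the largest order of its terms, with equality if only one term has that order.
\end{enumerate}

We use the following result of \cite{GKS20,GKS23b}, see also \cite[Sec.~III]{GKS24}. Let $\varphi$ be an $(x,u)$-flat output with relative degrees $K=(k_1,k_2)$, i.e., $\varphi^j_{[k_j]}$ is the first of the functions $\varphi^j,\varphi^j_{[1]},\ldots$ that depends on $u$. After renumbering the inputs if necessary, introduce the new input
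\begin{equation}\label{eq:w}
(w,\bar u^2)=(\varphi^1_{[k_1]}(x,u),\,u^2).
\end{equation}
Then $R=K+d$, $n=k_1+k_2+d$, and
\begin{equation}\label{eq:structure}
\begin{aligned}
\varphi^2_{[k_2+i]}&=\varphi^2_{[k_2+i]}(x,w_{[0,i]}),\quad 0\leq i<d,\\
\varphi^2_{[r_2]}&=\varphi^2_{[r_2]}(x,w_{[0,d]},\bar u^2),
\end{aligned}
\end{equation}
with $\gamma:=\pad{\bar u^2}\varphi^2_{[r_2]}\neq0$. For an $x$-flat output of \eqref{eq:aff}, the transformation \eqref{eq:w} is affine and $k_1,k_2\geq1$.

Counting dimensions in \eqref{eq:structure} gives
\begin{equation}\label{eq:span}
\Span{\D\varphi_{[0,R-1]}}=\Span{\D x,\D w_{[0,d-1]}}.
\end{equation}
For $(x,u)$-flat outputs, this yields a third rule:
\begin{enumerate}[label=(O\arabic*),leftmargin=*,start=3]
\item $\ord\omega<r_2$ if and only if $\omega\in\Span{\D x,\D w,\D w_{[1]},\ldots}$.
\end{enumerate}
Moreover, for an $x$-flat output, $r_2-1$ is the largest order of a state variable.

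\section{Triangular Forms}\label{sec:tri}

The GTF of \cite{GKS24} is the system
\begin{equation}\label{eq:gtf}
\begin{aligned}
\dot z^l&=z^{l+1}, && 1\leq l<k_1,\\
\dot z^{k_1}&=v^1,\\
\dot z^l&=z^{l+1}, && k_1<l<k_1+k_2,\\
\dot z^l&=a^l+b^lv^1, && k_1+k_2\leq l<n,\\
\dot z^n&=v^2.
\end{aligned}
\end{equation}
Here $k_1,k_2\geq1$, the functions $a^l,b^l$ depend only on $z^1,\ldots,z^{l+1}$, at least one of the two depends on $z^{l+1}$, and $b^{k_1+k_2}\neq0$ if $k_1+k_2<n$. The \emph{top variables} $(z^1,z^{k_1+1})$ form a flat output. We call an equivalence to the GTF \emph{compatible with $\varphi$} if $\varphi^1,\varphi^2$ become the top variables. For a prolonged system or a closed loop, $n,k_1,k_2$ in \eqref{eq:gtf} are its own state dimension and relative degrees.

Given an $(x,u)$-flat output $\varphi$, we use the input \eqref{eq:w} and set $\omega^i=\D_x\varphi^2_{[k_2+i]}$ for $0\leq i<d$, as well as
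\begin{equation}\label{eq:Q}
Q_i=\Span{\D\varphi_{[0,K-1]},\omega^0,\ldots,\omega^i},\quad -1\leq i<d.
\end{equation}
We have $\ord\omega^i=k_2+i$, and by \eqref{eq:span} the generators of $Q_{d-1}$ are a basis of $\Span{\D x}$. Hence $Q_i$ consists of the forms in $\Span{\D x}$ of order at most $k_2+i$. According to \cite[Thm.~2]{GKS24}, a system \eqref{eq:aff} is SFE to the GTF compatibly with an $x$-flat output if and only if all $Q_i$ are integrable. The next lemma recasts this criterion and its proof in terms of orders.
\smallskip
\begin{lem}\label{lem:gap}
The following statements hold.
\begin{enumerate}[label=\alph*)]
\item With respect to the top variables of \eqref{eq:gtf}, the functions $z^1,\ldots,z^{k_1}$ have order $-\infty$, and $z^{k_1+1+l}$ has order $l$.
\item Let $\varphi$ be an $x$-flat output of a system \eqref{eq:sys} that, written with the input \eqref{eq:w}, is affine in $w$. If each of $0,\ldots,r_2-1$ is the order of a function of $x$, then the system is SFE to the GTF compatibly with $\varphi$.
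\end{enumerate}
\end{lem}
\begin{IEEEproof}
a) The functions $z^1,\ldots,z^{k_1},v^1$ are derivatives of $z^1$. For $k_1<l<n$, the form $\D\dot z^l$ is a combination of $\D z^1,\ldots,\D z^{l+1},\D v^1$ in which $\D z^{l+1}$ occurs. The claim follows by induction from (O1) and (O2).

b) Let $z$ consist of $\varphi^1_{[0,k_1-1]}$, $\varphi^2_{[0,k_2-1]}$, and functions of $x$ of the orders $k_2,\ldots,r_2-1$, in this sequence. These $n$ functions are independent by (O2). For $k_1<l<n$, we have $\ord\dot z^l=\ord z^{l+1}<r_2$. By (O3), $\dot z^l$ is a function of $z$ and $w$, and by assumption it is affine in $w$. By (O2), it depends on $z^{l+1}$ and on no later coordinate. Since $\ord\dot z^n=r_2$, the function $\dot z^n$ depends on $\bar u^2$. Thus $v=(w,\dot z^n)$ is an input transformation that yields \eqref{eq:gtf}. If $d\geq1$, then $b^{k_1+k_2}\neq0$ because $k_2$ is the relative degree of $\varphi^2$.
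\end{IEEEproof}
\smallskip

At a fixed $x$, the subspace $Q_i$ of the cotangent space may vary with $w,w_{[1]},\ldots$. The following integer records how many of these variables matter.
\smallskip
\begin{defn}\label{def:rho}
The \emph{prolongation index} $\rho$ of $\varphi$ is the smallest integer $p\geq0$ such that
\begin{equation}\label{eq:rho}
\pad{w_{[\alpha]}}\omega^i\in Q_i\quad\text{whenever } p\leq\alpha\leq i<d.
\end{equation}
\end{defn}
\smallskip
Computing $\rho$ takes finitely many differentiations and rank tests, and $\rho=0$ if $d=0$.
\smallskip
\begin{theorem}\label{thm:exact}
Let $\varphi$ be an $x$-flat output of \eqref{eq:aff} with prolongation index $\rho$.
\begin{enumerate}[label=\alph*)]
\item After any invertible affine input transformation, a prolongation is SFE to the GTF compatibly with $\varphi$ if and only if it raises the relative degree of $\varphi^1$ by at least $\rho$. For the $p$-fold prolongation of both inputs, and for the $p$-fold prolongation of $w$ alone, this means $p\geq\rho$.
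\item Every regular dynamic feedback that renders \eqref{eq:aff} SFE to the GTF compatibly with $\varphi$ has dimension at least $\rho$.
\end{enumerate}
\end{theorem}
\smallskip
\begin{rem}\label{rem:freeze}
The proof in Appendix \ref{app:exact} provides the triangular coordinates without any integration. The essential ones are obtained from $\varphi^2_{[k_2]},\ldots,\varphi^2_{[r_2-1]}$ by replacing $w_{[\rho]},w_{[\rho+1]},\ldots$ with constants.
\end{rem}
\smallskip

Our main result strengthens \cite[Thm.~2]{HGS25}.
\smallskip
\begin{theorem}\label{thm:bound}
Let $\varphi$ be an $x$-flat output of \eqref{eq:aff} with differential difference $d\geq1$. Then
\begin{equation*}
\rho\leq\left\lfloor\frac{d-1}{2}\right\rfloor .
\end{equation*}
Hence, $\floor{(d-1)/2}$ prolongations of both inputs, or of $w$ alone, render the system SFE to the GTF compatibly with $\varphi$.
\end{theorem}
\smallskip

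The factor $1/2$ arises because the sequence \eqref{eq:Q} can be computed from either end, by differentiating the flat output or by taking Lie brackets of an input vector field. Each step involves at most one further derivative of $w$, and every $Q_i$ is within about $d/2$ steps of one end. The same idea improves the bound $d+1$ of \cite[Rem.~1]{HGS25}.
\smallskip
\begin{theorem}\label{thm:general}
Let $\varphi$ be an $(x,u)$-flat output of \eqref{eq:sys} with differential difference $d\geq1$. Then $\max\{1,\floor{d/2}\}$ prolongations of both inputs, or of $w$ alone, render the system SFE to the GTF compatibly with $\varphi$.
\end{theorem}
\smallskip
Both theorems are proved in Appendix \ref{app:bound}.

\section{A Lower Bound}\label{sec:low}

Theorem \ref{thm:exact} concerns a fixed flat output. A system with large $\rho$ might still reach the GTF earlier with other top variables, possibly depending on derivatives of the input. To exclude this, we need an obstruction that refers to the system alone. We treat prolongations and general feedbacks together.
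\smallskip
\begin{defn}
The \emph{depth} of a regular dynamic feedback \eqref{eq:dyn} is the smallest $q\geq0$ such that $\D u_{[q]},\D u_{[q+1]},\ldots$ are linearly independent modulo $\Span{\D\tilde x,\D u_{[0,q-1]}}$.
\end{defn}
\smallskip
An input transformation followed by a $(p_1,p_2)$-prolongation has depth at most $p=\max\{p_1,p_2\}$, since its state is a function of $x,u_{[0,p-1]}$. For general feedbacks, we use a variant of the rank arguments known from system inversion \cite{DGM89}.
\smallskip
\begin{lem}\label{lem:depth}
The depth of a regular dynamic feedback does not exceed its dimension.
\end{lem}
\begin{IEEEproof}
Let $\theta_m\in\Span{\D\tilde x}$ be a combination of $\D u_{[0,m]}$ in which $\D u_{[m]}$ occurs. We have to show $m<\dim\zeta$. If $m\geq1$, repeated use of
\begin{equation*}
c\,\D u^j_{[\alpha]}=(c\,\D u^j_{[\alpha-1]})_{[1]}-\dot c\,\D u^j_{[\alpha-1]}
\end{equation*}
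gives $\theta_m=\dot\theta_{m-1}+c_j\D u^j$, where $\theta_{m-1}$ is a combination of $\D u_{[0,m-1]}$ in which $\D u_{[m-1]}$ occurs. Thus $\dot\theta_{m-1}\in\Span{\D\tilde x,\D\tilde u}$. This forces $\theta_{m-1}\in\Span{\D\tilde x}$, since a highest term $\D\tilde u_{[\beta]}$ in $\theta_{m-1}$ would produce $\D\tilde u_{[\beta+1]}$ in its derivative. Iterating, we obtain $\theta_0,\ldots,\theta_m\in\Span{\D x,\D\zeta}$. By regularity, these $m+1$ forms are independent modulo $\Span{\D x}$.
\end{IEEEproof}
\smallskip
\begin{theorem}\label{thm:obstruction}
Suppose that a regular dynamic feedback of depth $q$ renders \eqref{eq:sys} SFE to the GTF, with arbitrary top variables.
\begin{enumerate}[label=\alph*)]
\item For every $\omega\in\Span{\D x}$ that annihilates $G_{q+1}$, the $2\times2$ matrix with entries $\pair{\omega}{\pad{u^i}g_j}$ is singular.
\item If the system has the form \eqref{eq:aff}, then $[g_1,g_2]\in G_{q+2}$.
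\end{enumerate}
\end{theorem}
\smallskip

The proof is given in Appendix \ref{app:obstruction}. We apply this obstruction to the systems $\Gamma_p$, $p\geq0$, with the $2p+3$ states $\tau,\eta^0,\ldots,\eta^p,\xi^0,\ldots,\xi^p$ and the equations
\begin{equation}\label{eq:family}
\begin{aligned}
\dot\tau&=u^1,\\
\dot\eta^i&=\eta^{i+1}+(-1)^i\tbinom{p}{i}\xi^iu^1, &\quad \dot\xi^i&=\xi^{i+1},\\
\dot\eta^p&=(-1)^p\xi^pu^1, & \dot\xi^p&=u^2,
\end{aligned}
\end{equation}
where $0\leq i<p$. The system $\Gamma_1$ is an instance of the five-dimensional normal form of \cite{NGR22} mentioned in the introduction. In Appendix \ref{app:sharp}, small modifications of \eqref{eq:family} yield the following result.
\smallskip
\begin{theorem}\label{thm:sharp}
Let $k_1,k_2,d\geq1$ be integers.
\begin{enumerate}[label=\alph*)]
\item There is a polynomial system \eqref{eq:aff} with an $x$-flat output of relative degrees $(k_1,k_2)$ and differential difference $d$ that no regular dynamic feedback of depth less than $p=\floor{(d-1)/2}$ renders SFE to the GTF. Moreover, its $(p_1,p_2)$-prolongation is SFE to the GTF if and only if $p_1\geq p$ and $p_2\geq p$.
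\item For $d\geq2$, there is a polynomial system \eqref{eq:sys} with such a flat output that no regular dynamic feedback of depth less than $\floor{d/2}$ renders SFE to the GTF.
\end{enumerate}
The negative assertions hold on every open set and for arbitrary top variables.
\end{theorem}
\smallskip

By Lemma \ref{lem:depth}, the theorem remains true with dimension in place of depth. Hence Theorem \ref{thm:bound} and, for $d\geq2$, Theorem \ref{thm:general} are optimal both in the number of prolongations per input and in the number of added states. The second half of a) shows that the transformation \eqref{eq:w} cannot be omitted if only one input is to be prolonged. Since $d\leq n-2$ for $x$-flat outputs, with equality for $K=(1,1)$, we also obtain the exact worst case in each dimension.
\smallskip
\begin{cor}\label{cor:n}
Let $n\geq3$. The smallest $p$ such that the $(p,p)$-prolongation of every $x$-flat system \eqref{eq:aff} with $n$ states is SFE to the GTF is $p=\floor{(n-3)/2}$.
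\end{cor}
\smallskip
The flatness test envisaged in \cite{HGS25} prolongs each input $n-2$ times and then checks for equivalence to the GTF. By Corollary \ref{cor:n}, such a test detects all $x$-flat systems \eqref{eq:aff} with $\floor{(n-3)/2}$ prolongations, and misses some with fewer.

\section{Examples}\label{sec:exa}

In both examples, $\varphi=(\tau,\eta^0)$, $K=(1,1)$, and $w=u^1$.
\smallskip
\begin{exa}
For $\Gamma_1$, we have $d=3$ and
\begin{equation*}
\varphi^2_{[1]}=\eta^1+\xi^0w,\quad \varphi^2_{[2]}=\xi^0w_{[1]}.
\end{equation*}
In \cite[Ex.~1]{HGS25}, a direct computation showed that one prolongation of each input suffices, although the general bound there is three. By Theorem \ref{thm:bound}, a single integrator suffices for every $x$-flat output of \eqref{eq:aff} with $d\leq4$. Here it is also needed, since $\pad{w}\omega^0=\D\xi^0\notin Q_0$. No other flat output avoids it, because $[g_1,g_2]=\pad{\eta^1}\notin G_2$ wherever $\xi^1\neq0$.
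\end{exa}
\smallskip
\begin{exa}
The system $\Gamma_2$ consists of $\dot\tau=u^1$ and
\begin{equation*}
\begin{aligned}
\dot\eta^0&=\eta^1+\xi^0u^1, &\quad \dot\xi^0&=\xi^1,\\
\dot\eta^1&=\eta^2-2\xi^1u^1, & \dot\xi^1&=\xi^2,\\
\dot\eta^2&=\xi^2u^1, & \dot\xi^2&=u^2.
\end{aligned}
\end{equation*}
Here $d=5$ and
\begin{gather*}
\varphi^2_{[1]}=\eta^1+\xi^0w,\quad \varphi^2_{[2]}=\eta^2-\xi^1w+\xi^0w_{[1]},\\
\varphi^2_{[3]}=\xi^0w_{[2]}.
\end{gather*}
Since $\pad{w_{[1]}}\omega^1=\D\xi^0\notin Q_1$, Theorem \ref{thm:bound} gives $\rho=2$. Following Remark \ref{rem:freeze}, we substitute $(w_{[2]},w_{[3]},w_{[4]})=(1,0,0)$ into $\varphi^2_{[3]},\varphi^2_{[4]},\varphi^2_{[5]}$ and obtain $\xi^0,\xi^1,\xi^2$. With
\begin{equation*}
z=(\tau,w,w_{[1]},\eta^0,\varphi^2_{[1]},\varphi^2_{[2]},\xi^0,\xi^1,\xi^2)
\end{equation*}
and $v=(w_{[2]},u^2)$, the $(2,0)$-prolongation reads
\begin{equation*}
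\begin{aligned}
\dot z^1&=z^2, &\quad \dot z^4&=z^5, &\quad \dot z^7&=z^8,\\
\dot z^2&=z^3, & \dot z^5&=z^6, & \dot z^8&=z^9,\\
\dot z^3&=v^1, & \dot z^6&=z^7v^1, & \dot z^9&=v^2.
\end{aligned}
\end{equation*}
This GTF has $9$ states, whereas $d$ prolongations of each input lead to $17$. Moreover,
\begin{align*}
g_{1,1}&=3\xi^1\pad{\eta^0}-3\xi^2\pad{\eta^1}+u^2\pad{\eta^2},\\
g_{1,2}&=6\xi^2\pad{\eta^0}-4u^2\pad{\eta^1}+u^2_{[1]}\pad{\eta^2},
\end{align*}
and $[g_1,g_2]=-\pad{\eta^2}\notin G_3$ wherever $3(\xi^2)^2\neq2\xi^1u^2$. By Theorem \ref{thm:obstruction} and Lemma \ref{lem:depth}, no regular dynamic feedback produces a GTF with fewer than $9$ states.
\end{exa}

\section{Conclusion}

Around generic points, the number of prolongations that makes an $x$-flat output of a control-affine two-input system compatible with the GTF equals its prolongation index. For $d\geq1$, the worst case is exactly $\floor{(d-1)/2}$, and it does not improve if other flat outputs or other regular dynamic feedbacks are admitted. When no flat output is given, Theorem \ref{thm:obstruction} provides a lower bound for an individual system, but we do not claim that this bound is always attained. Sharp bounds for the three-input form of \cite{HGS26} are a natural next question.

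\appendices

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

By \eqref{eq:structure}, $\omega^i$ does not depend on $w_{[\alpha]}$ for $\alpha>i$. Hence \eqref{eq:rho} says that every $Q_i$ is invariant under $\pad{w_{[\alpha]}}$ for all $\alpha\geq p$. As the $Q_i$ have constant rank, this holds if and only if they are locally independent of these variables.

\emph{Necessity.} Let the closed loop of a regular dynamic feedback be SFE to the GTF compatibly with $\varphi$, with coordinates $z$ and input $v$. Then $\varphi$ is also a flat output of the closed loop, and (O3), with the original $x$, $w$ and $r_2$, remains valid there by \eqref{eq:span}. Let $k_1+s$ be the relative degree of $\varphi^1$ in the closed loop. Then $x,w_{[0,s-1]}$ are $n+s$ independent functions of $z$, and $v^1=w_{[s]}$. In particular, $s\leq\dim\zeta$. We show $s\geq\rho$, which proves b) and the necessity in a).

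Some $x^k$ has order $r_2-1$ and is a function of $z$. By Lemma \ref{lem:gap}~a), there are therefore coordinates $h^0,\ldots,h^{d-1}$ among the $z^l$ with $\ord h^i=k_2+i$. By (O3), $\D h^i$ is a combination of $\D x,\D w,\D w_{[1]},\ldots$. The forms $\D w_{[s+\alpha]}=\D v^1_{[\alpha]}$, $\alpha\geq0$, are independent modulo $\Span{\D z}$ and thus cannot occur in it. Hence $h^i=h^i(x,w_{[0,s-1]})$. Since $\ord\D_xh^i=k_2+i$, we get
\begin{equation*}
Q_i=\Span{\D\varphi_{[0,K-1]},\D_xh^0,\ldots,\D_xh^i}.
\end{equation*}
These generators do not depend on $w_{[\alpha]}$ for $\alpha\geq s$, so $\rho\leq s$.

\emph{Sufficiency.} Work in a small coordinate box around the reference point, and let $c_\alpha$ be the value of $w_{[\alpha]}$ at that point. For $0\leq i<d$, define
\begin{equation*}
h^i(x,w_{[0,\rho-1]})=\varphi^2_{[k_2+i]}\big|_{w_{[\alpha]}=c_\alpha\text{ for all }\alpha\geq\rho}.
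\end{equation*}
The value of $\D_xh^i$ at a point of the box is the value of $\omega^i$ at the point obtained by this substitution. The subspaces $Q_{i-1}$ and $Q_i$ are the same at both points. Hence $\D_xh^i$ lies in $Q_i$ but not in $Q_{i-1}$, that is, $\ord h^i=k_2+i$.

Consider a prolongation that raises the relative degree of $\varphi^1$ by at least $\rho$, and denote the transformed input again by $u$. The prolonged system is control-affine with the $x$-flat output $\varphi$, and $x,w_{[0,\rho-1]}$ are functions of its state. So are $\varphi^2_{[0,k_2-1]},h^0,\ldots,h^{d-1}$, which have the orders $0,\ldots,r_2-1$. If a state variable has an order $l\geq r_2$, it is of the form $u^j_{[\alpha]}$. Since $\ord u^j\leq r_2$, the state variables $u^j_{[0,\alpha]}$ then attain every order from $r_2$ to $l$ by (O1). Thus all orders from $0$ up to the largest order of a state variable are attained, and Lemma \ref{lem:gap}~b) applies to the prolonged system.

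Finally, the two $p$-fold prolongations named in a) raise the relative degree of $\varphi^1$ by exactly $p$. \hfill\IEEEQED

\section{Proof of Theorems \ref{thm:bound} and \ref{thm:general}}\label{app:bound}

Write the system with the input \eqref{eq:w}, and let $\bar g_{2,\beta}$ be the vector fields of Section \ref{sec:not} that belong to $\bar u^2$. We first express $Q_i$ through these fields. This is the classical computation from single-input feedback linearization \cite[Sec.~4.1]{Isi95}, with $w$ regarded as a given function of time, cf.\ \cite{RS96}.

For a function $h$ of $x,w,w_{[1]},\ldots$, we have $\pair{\D h}{\bar g_{2,0}}=\pad{\bar u^2}\dot h$. Together with \eqref{eq:structure}, this gives the case $\beta=0$ of
\begin{align*}
\pair{\D\varphi^1_{[l]}}{\bar g_{2,\beta}}&=0\quad\text{for all } l,\\
\pair{\D\varphi^2_{[l]}}{\bar g_{2,\beta}}&=
\begin{cases}0,& l+\beta<r_2-1,\\ (-1)^\beta\gamma,& l+\beta=r_2-1.\end{cases}
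\end{align*}
The general case follows from \eqref{eq:leibniz} by induction on $\beta$. Since $\gamma\neq0$, the $d-1-i$ fields
\begin{equation}\label{eq:fields}
\bar g_{2,0},\ldots,\bar g_{2,d-2-i}
\end{equation}
are linearly independent, and they are annihilated by $Q_i$. As $\dim Q_i=n-(d-1-i)$, the codistribution $Q_i$ is exactly their annihilator in $\Span{\D x}$.

We may assume $\rho\geq1$. For $\alpha=\rho-1$, there is then an $i$ with $\alpha\leq i<d$ and $\pad{w_{[\alpha]}}\omega^i\notin Q_i$. If none of the fields \eqref{eq:fields} depended on $w_{[\alpha]}$, differentiating $\pair{\omega^i}{\bar g_{2,\beta}}=0$ would give $\pad{w_{[\alpha]}}\omega^i\in Q_i$. Hence one of them depends on $w_{[\alpha]}$.

In the setting of Theorem \ref{thm:bound}, the transformed system is control-affine, and Lemma \ref{lem:g}~b) yields $\alpha\leq d-3-i$. Adding $\alpha\leq i$ gives $2\rho\leq d-1$. The remaining claim of Theorem \ref{thm:bound} follows from Theorem \ref{thm:exact}.

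In the setting of Theorem \ref{thm:general}, Lemma \ref{lem:g}~a) yields $\alpha\leq d-2-i$ and thus $2\rho\leq d$. Let $p=\max\{1,\floor{d/2}\}$, and prolong both inputs, or $w$ alone, $p$ times. Since $p,d\geq1$, \eqref{eq:structure} shows that $\varphi$ is a function of the new state. The first prolongation is control-affine, and the second is affine in its input $w_{[p]}$. Both therefore meet the affinity assumption of Lemma \ref{lem:gap}~b). As $p\geq\rho$, the sufficiency argument of Appendix \ref{app:exact} supplies state functions of all required orders. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:obstruction}}\label{app:obstruction}

Let $z$ be GTF coordinates of the closed loop. In this appendix, orders refer to their top variables $\psi=(\psi^1,\psi^2)$. Functions and forms of the original system are pulled back to the closed loop.

\emph{Step 1.} The number $\mu=\max_k\ord x^k$ is finite. Otherwise, $\Span{\D x}\subset\Span{\D\psi^1_{[0,N]}}$ for some $N$. Since $\D u^j\in\Span{\D x,\D\dot x}$, the $2L$ independent forms $\D u_{[0,L-1]}$ would lie in $\Span{\D\psi^1_{[0,N+L]}}$, which is impossible for $L>N+1$. From $\Span{\D x,\D\dot x}=\Span{\D x,\D u}$ and (O1), we now get
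\begin{equation}\label{eq:mu}
\max\{\ord u^1,\ord u^2\}=\mu+1.
\end{equation}

\emph{Step 2.} If a vector field $Z$ annihilates $\D\tilde x$, then
\begin{equation}\label{eq:key}
\ord\Lie_Z\omega\leq\ord\omega\quad\text{for all }\omega\in\Span{\D\tilde x}.
\end{equation}
Indeed, $\omega=c_l\D z^l$ implies $\Lie_Z\omega=Z(c_l)\D z^l$, so vanishing coefficients remain zero. The claim follows from Lemma \ref{lem:gap}~a) and (O2).

\emph{Step 3.} Put $m=q$ in case a) and $m=q+1$ in case b), and assume that the assertion fails. By Lemma \ref{lem:g}, there is then a form $\omega=c_k(x,u_{[0,L]})\D x^k$, with some $L\geq q$, that annihilates $G_{m+1}$ and for which the matrix
\begin{equation*}
M_{ij}=\pair{\omega}{\pad{u^i_{[q]}}g_{j,m}}
\end{equation*}
is invertible. In case b), one chooses $\omega$ with $\pair{\omega}{[g_1,g_2]}\neq0$, so that $M_{ij}=\pair{\omega}{[g_i,g_j]}$ is skew-symmetric and nonzero. Lemma \ref{lem:g}~c) gives $\omega_{[m+1]}\in\Span{\D x}$, and hence $\ord\omega\leq\mu-m-1$.

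Let $\theta_i=\pad{u^i_{[q]}}\omega$. Since the depth is $q$, there is a vector field $Z_i$ that annihilates $\D\tilde x$ and acts on $u_{[0,L]}$ like $\pad{u^i_{[q]}}$. Then $\theta_i=\Lie_{Z_i}\omega$, and \eqref{eq:key} yields
\begin{equation}\label{eq:thetaorder}
\ord(\theta_i)_{[m+1]}\leq\mu.
\end{equation}
By Lemma \ref{lem:g}, the fields $g_{j,\alpha}$ with $\alpha<m$ do not depend on $u_{[q]}$. Differentiating $\pair{\omega}{g_{j,\alpha}}=0$, $\alpha\leq m$, with respect to $u^i_{[q]}$ therefore shows that $\theta_i$ annihilates $G_m$ and that $\pair{\theta_i}{g_{j,m}}=-M_{ij}$. By Lemma \ref{lem:g}~c),
\begin{equation}\label{eq:theta}
(\theta_i)_{[m+1]}\equiv(-1)^{m+1}M_{ij}\,\D u^j\mod\Span{\D x}.
\end{equation}
As $M$ is invertible, \eqref{eq:thetaorder} and \eqref{eq:theta} imply that both inputs have order at most $\mu$. This contradicts \eqref{eq:mu}. \hfill\IEEEQED
\smallskip

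For prolongations of unequal lengths, we need a supplement. Its proof differentiates the system equations with respect to the highest derivatives of a flat output, in the spirit of the ruled manifold criterion \cite{Slu93,Rou95}.
\smallskip
\begin{lem}\label{lem:unequal}
Let the $(p_1,q)$-prolongation of \eqref{eq:aff} be SFE to the GTF, where $p_1\geq1$, and let $[g_1,g_2]\notin G_{q+2}$. Then
\begin{equation}\label{eq:lambda}
[g_2,g_{2,1}]+2\lambda[g_1,g_2]\in G_2
\end{equation}
for a function $\lambda$ that does not depend on $u^2_{[q]}$.
\end{lem}
\begin{IEEEproof}
Steps 1 and 2 above apply, and $Z_2=\pad{u^2_{[q]}}$ annihilates $\D\tilde x$. Thus \eqref{eq:thetaorder} and \eqref{eq:theta} hold for $i=2$ and $m=q+1$. Since $M_{22}=0$ and $M_{21}\neq0$, we obtain $\ord u^1\leq\mu$, and \eqref{eq:mu} gives $\ord u^2=\mu+1$.

Express all functions through $\psi$ and its derivatives. Let $E_l$ be the partial derivative with respect to $\psi^2_{[l]}$, with $E_{-1}=0$, and let $X_l=(E_lx^k)\pad{x^k}$. Applying $E_l\dot h=(E_lh)_{[1]}+E_{l-1}h$ to $h=x^k$ and using \eqref{eq:bracket}, we find
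\begin{equation*}
X_{l-1}=-[f_u,X_l]+(E_lu^j)g_j,\quad l\geq0.
\end{equation*}
Put $A=E_\mu u^1$ and $B=E_{\mu+1}u^2\neq0$. From $X_{\mu+1}=0$, it follows that
\begin{equation*}
X_\mu=Bg_2,\quad X_{\mu-1}=-Bg_{2,1}+Ag_1+Cg_2
\end{equation*}
for some function $C$. Since the $E_l$ commute, $E_\mu X_{\mu-1}=E_{\mu-1}X_\mu$ holds componentwise. Recall that $g_{2,1}=[f_0,g_2]+u^1[g_1,g_2]$. Modulo $G_2$, the chain rule gives
\begin{align*}
E_\mu X_{\mu-1}&\equiv B(-B\,\pad{x}g_{2,1}+A\,\pad{x}g_1+C\,\pad{x}g_2)\,g_2\\
&\qquad-AB[g_1,g_2],\\
E_{\mu-1}X_\mu&\equiv B\,(\pad{x}g_2)(-Bg_{2,1}+Ag_1+Cg_2).
\end{align*}
Subtracting yields $B^2[g_2,g_{2,1}]+2AB[g_1,g_2]\in G_2$, which is \eqref{eq:lambda} with $\lambda=A/B$.

Fix an index $k$ for which the component $c=g_2^k(x)$ is nonzero. Then $E_\mu x^k=Bc$, so $x^k$ has order $\mu$ and $\D u^1-(\lambda/c)\D x^k$ has order less than $\mu$. This form lies in $\Span{\D\tilde x}$ because $p_1\geq1$. By \eqref{eq:key}, $(Z_2(\lambda)/c)\D x^k$ has order less than $\mu$ as well. Hence $Z_2(\lambda)=0$.
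\end{IEEEproof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\emph{Step 1: Flatness of $\Gamma_p$.} In \eqref{eq:family}, we have $\xi^i=\xi^0_{[i]}$ and
\begin{equation*}
\eta^0_{[p+1]}=\sum_{i=0}^p(-1)^i\binom pi\big(\xi^0_{[i]}u^1\big)_{[p-i]}=\xi^0u^1_{[p]}.
\end{equation*}
For the second equality, write the time derivative of a product as $T=T_1+T_2$, where $T_1$ and $T_2$ differentiate the first and the second factor. The sum is then $(T-T_1)^p=T_2^p$ applied to $\xi^0u^1$. Thus $u^1=\dot\tau$ and $\xi^0=\eta^0_{[p+1]}/\tau_{[p+1]}$, and \eqref{eq:family} successively gives the remaining $\xi^i$, the input $u^2$, and the remaining $\eta^i$. Hence $(\tau,\eta^0)$ is an $x$-flat output with $K=(1,1)$ and $d=n-2=2p+1$.

\emph{Step 2: The bracket $[g_1,g_2]$.} Let $p\geq1$. We have
\begin{equation*}
g_1=\pad{\tau}+\sum_{i=0}^p(-1)^i\binom pi\xi^i\pad{\eta^i},\quad g_2=\pad{\xi^p},
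\end{equation*}
and $[g_1,g_2]=(-1)^{p+1}\pad{\eta^p}$. By \eqref{eq:bracket}, $[f_u,\pad{\tau}]=0$ and $[f_u,c^i\pad{\eta^i}]=\sum_i(\dot c^i-c^{i+1})\pad{\eta^i}$, where $c^{p+1}=0$. Pascal's rule then gives
\begin{equation}\label{eq:g1}
g_{1,\alpha}=\sum_{i=0}^p(-1)^i\binom{p+\alpha}{i+\alpha}\xi^0_{[i+\alpha]}\pad{\eta^i},\quad\alpha\geq1.
\end{equation}
Moreover, $g_{2,\alpha}\equiv(-1)^\alpha\pad{\xi^{p-\alpha}}$ modulo $\Span{\pad{\eta}}$ for $\alpha\leq p$. Comparing $\tau$- and $\xi$-components, we conclude that
\begin{equation}\label{eq:cap}
G_{m+1}\cap\Span{\pad{\eta}}=\Span{g_{1,1},\ldots,g_{1,m}},\quad m\leq p.
\end{equation}

Consider the $p\times p$ matrix formed by the $\eta^0,\ldots,\eta^{p-1}$-components of $g_{1,1},\ldots,g_{1,p}$. The functions $\xi^0_{[l]}$ are distinct coordinates. At a point where $\xi^0_{[p]}=1$ and all others vanish, \eqref{eq:g1} shows that the matrix is antidiagonal with nonzero entries. Its determinant is thus a nonzero polynomial. Wherever it does not vanish, no combination of $g_{1,1},\ldots,g_{1,p}$ equals $\pad{\eta^p}$. By \eqref{eq:cap},
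\begin{equation}\label{eq:notin}
[g_1,g_2]\notin G_{p+1}\quad\text{on an open dense set.}
\end{equation}

\emph{Step 3: Mixing the inputs.} Let $\hat\Gamma_p$ arise from $\Gamma_p$ by $u^1=\hat u^1+\hat u^2$ and $u^2=\hat u^1-\hat u^2$. Then $\hat g_1=g_1+g_2$, $\hat g_2=g_1-g_2$, and $[\hat g_1,\hat g_2]=-2[g_1,g_2]$. The $G_m$ are unchanged, so \eqref{eq:notin} persists. We claim that, for $0\leq q<p$, the conclusion of Lemma \ref{lem:unequal} fails for $\hat\Gamma_p$ on every open set, with either numbering of the inputs.

From \eqref{eq:g1} and $g_{2,1}=-\pad{\xi^{p-1}}-(-1)^pu^1\pad{\eta^p}$, we get $[g_1,g_{1,1}]=[g_2,g_{2,1}]=0$ and
\begin{align*}
[g_1,g_{2,1}]&=(-1)^{p-1}p\,\pad{\eta^{p-1}},\\
[g_2,g_{1,1}]&=(-1)^{p-1}(p+1)\,\pad{\eta^{p-1}}.
\end{align*}
With either numbering, \eqref{eq:lambda} and \eqref{eq:cap} would therefore give
\begin{equation*}
(2p+1)\pad{\eta^{p-1}}\pm4\lambda\,\pad{\eta^p}\in\Span{g_{1,1}}.
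\end{equation*}
For $p\geq2$, this is impossible where $\xi^1\neq0$, since $g_{1,1}$ has the $\eta^0$-component $(p+1)\xi^1$. For $p=1$, we have $q=0$ and $g_{1,1}=2\xi^1\pad{\eta^0}-u^2\pad{\eta^1}$. Then $\lambda=\mp3(\hat u^1-\hat u^2)/(8\xi^1)$ depends on both inputs. This proves the claim.

\emph{Step 4: Prescribing $K$ and $d$.} Start from $\hat\Gamma_p$ with $p=\floor{(d-1)/2}$. If $d=2p+2$, add a state $\chi$ with $\dot\chi=\eta^0u^1$. Since $\eta^0=\dot\chi/\dot\tau$, the pair $(\tau,\chi)$ is then a flat output with relative degrees $(1,1)$. In either case, next feed the $j$-th component of the flat output into a new chain of $k_j-1$ integrators, $j=1,2$. The outputs of these chains form an $x$-flat output with relative degrees $(k_1,k_2)$. The system has $k_1+k_2+d$ states, so the differential difference is $d$.

The added states do not enter the equations of $\hat\Gamma_p$. By \eqref{eq:bracket}, dropping their components maps the fields $g_{j,\alpha}$ of the enlarged system, and their Lie brackets, to those of $\hat\Gamma_p$. Hence \eqref{eq:notin} and the claim of Step 3 carry over.

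\emph{Step 5: Proof of a).} Let $q<p$, so that $G_{q+2}\subset G_{p+1}$. By regularity, any open set of a closed loop projects onto an open set in the variables $x,u_{[0,L]}$, for every $L$. Therefore \eqref{eq:notin} and Theorem \ref{thm:obstruction}~b) exclude every regular dynamic feedback of depth less than $p$, in particular the $(q,q)$-prolongation. If $p_1\neq p_2$ and $\min\{p_1,p_2\}=q$, the $(p_1,p_2)$-prolongation is excluded by Lemma \ref{lem:unequal} and Step 3. Conversely, if $p_1,p_2\geq p$, the relative degrees rise by at least $p$, and Theorems \ref{thm:exact} and \ref{thm:bound} yield the GTF.

\emph{Step 6: Proof of b).} For odd $d$, the system from a) serves. For $d=2p$ with $p\geq1$, delete the equation $\dot\xi^p=u^2$ from $\Gamma_p$ and take $\xi^p$ as the second input, denoted $u^2$ again. By Step 1, $(\tau,\eta^0)$ is an $x$-flat output, now with $K=(1,1)$ and $d=2p$. Formula \eqref{eq:g1} remains valid, and $g_{2,\alpha}\equiv(-1)^\alpha\pad{\xi^{p-1-\alpha}}$ modulo $\Span{\pad{\eta}}$ for $\alpha<p$. The argument of Step 2 shows $\pad{\eta^p}\notin G_p$ on an open dense set. There, choose $\omega\in\Span{\D x}$ that annihilates $G_p$ but not $\pad{\eta^p}$. Since
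\begin{equation*}
\pad{u^1}g_1=\pad{u^2}g_2=0,\quad\pad{u^1}g_2=\pad{u^2}g_1=(-1)^p\pad{\eta^p},
\end{equation*}
the matrix $\pair{\omega}{\pad{u^i}g_j}$ is invertible. The form $\omega$ keeps these properties when integrator chains are added as in Step 4. Theorem \ref{thm:obstruction}~a) now excludes every depth $q<p$. \hfill\IEEEQED

\end{document}
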